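# Strong Convergence Of Cesàro Means And Even Iterates Of Nonexpansive Mappings In A Renorming Of $c_0$

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classifications: 47H09, 47H10, 47H25, 46B03.

**Abstract**

We construct a strictly convex norm on the real space $c_0$, arbitrarily close to the supremum norm, with the following property. If a nonexpansive self-mapping of a closed convex set has a bounded orbit, then its even iterates converge strongly and its Cesàro means converge strongly to fixed points, both uniformly on bounded sets. Thus the nonlinear mean ergodic theorem, even in its strong form, does not imply reflexivity. The main step shows that, for this norm, every nonexpansive self-mapping of a closed convex set either has the form $x\mapsto\pm x+c$ or has a condensing square.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $F(T)$ for its fixed point set and

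$$T_n=\frac1{n+1}\sum_{j=0}^nT^j$$

for its Cesàro means.

In 1975, Baillon [2] proved that in a Hilbert space $T_nx$ converges weakly to a fixed point whenever $F(T)\ne\emptyset$. In 1979, Bruck [5] and Reich [13] extended this to uniformly convex spaces with a Fréchet differentiable norm. Strong convergence can fail in Hilbert space, even for firmly nonexpansive mappings [3]. It holds under additional assumptions, for example for asymptotically isometric orbits in uniformly convex spaces [10] and for compact domains in strictly convex spaces [1].

To obtain strong convergence in general, Xu [17] and Song and Chen [15] combined $T_n$ with an anchor or a strict contraction $f$. In 2009, Yang, Li and Cui [18] considered the iteration

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_nx_n,\qquad \sum\alpha_n=\infty, \tag{1}$$

in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm. In place of uniform convexity they assumed *property (A)*: the set $C$ is bounded and $\|T_nx-TT_nx\|\to0$ for each $x\in C$.

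Their hypotheses raise two questions. Does every infinite-dimensional space need a correction such as $\alpha_nf(x_n)$? Must a space be reflexive if the Cesàro means of all nonexpansive self-mappings of its bounded closed convex sets converge? The linear version of the second question is due to Sucheston, and Fonf, Lin and Wojtaszczyk [8] answered it negatively.

We answer both questions negatively. For each $\varepsilon\in(0,1)$ we construct a strictly convex norm on $c_0$ with $\|x\|_\infty\le\|x\|\le(1+\varepsilon)\|x\|_\infty$ such that, for every closed convex $C\subset c_0$ and every $T:C\to C$ that is nonexpansive in this norm:

- either $Tx=\pm x+c$ on $C$, or $T^2$ is condensing (Theorem 12);
- if $T$ has a bounded orbit, then $T^{2n}$ and $T_n$ converge uniformly on bounded sets, and $\lim T_n$ is a nonexpansive retraction onto $F(T)$ (Theorem 13).

So every bounded orbit tends to a fixed point or to a cycle of length two, as on the real line. The mapping $-I$ shows that such cycles cannot be excluded. We do not assume that $C$ is weakly compact or has interior points. No space containing $\ell_1$ has even the weak ergodic property (Example 15).

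The closest earlier work concerns the existence of fixed points. In 2008, Lin [11] renormed $\ell_1$ to have the fixed point property, and in 2026 this was done for $c_0$ in [19]. Two ideas in our Lemma 10 appear in [19]: passing to the coordinatewise closure of $C$, and propagating rigidity along a segment that joins a point outside $c_0$ to $C$. We use no result of [19], and Theorem 13 includes the fixed point property. Other forms of rigidity were studied by Bellenot [4] for linear isometries and by Wu [16] for locally compact perturbations of the identity.

Our norm is neither smooth nor uniformly convex. We do not decide whether an infinite-dimensional uniformly convex space can satisfy the strong ergodic theorem on all its bounded closed convex sets.

## 2 Preliminaries

For $x\in\ell_\infty$ put

$$|x|=\sup_n|x(n)|,\qquad \tau_j(x)=\sup_{n>j}|x(n)|,\qquad \tau(x)=\lim_j\tau_j(x).$$

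Thus $\tau$ is a seminorm, equal to the $|\cdot|$-distance to $c_0$. On bounded subsets of $\ell_\infty=\ell_1^*$ the weak star topology is the metrizable topology of coordinatewise convergence, which we denote by $\rightharpoondown$. The functions $|\cdot|$ and $\tau_j$ are weak star lower semicontinuous.

We fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. For vectors this limit is taken in the weak star topology. It is always the limit of a subsequence.

For a bounded set $A\subset c_0$, let

$$\chi(A)=\lim_j\sup_{x\in A}\tau_j(x).$$

This is the Hausdorff measure of noncompactness in $(c_0,|\cdot|)$, and it vanishes exactly on relatively compact sets. Following Sadovskii [14], a mapping $S$ is *condensing* if $\chi(SA)<\chi(A)$ for every bounded subset $A$ of its domain with $\chi(A)>0$. We call $S$ *trivial* on a set if $Sx=\lambda x+c$ there, for a fixed $\lambda\in\{-1,1\}$ and a fixed vector $c$.

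In a strictly convex space, a nonexpansive mapping on a convex set that preserves the distance between two points is affine on the segment joining them. In particular, its fixed point set is convex. We also need four known results.

LEMMA 1. [9] A nonexpansive mapping of a compact metric space onto itself is an isometry.

LEMMA 2. [6] If all orbits of a linear isometry of a real Banach space are relatively compact, then its eigenvectors span a dense subspace of the complexification.

LEMMA 3. [12] Let $d_n\ge0$, $t_n\in[0,1]$, $\sum t_n=\infty$ and $0\le\eta_n\to0$. If $d_{n+1}\le(1-t_n)d_n+t_n\eta_n$, then $d_n\to0$.

LEMMA 4. (James; see [7]) If a Banach space contains an isomorphic copy of $\ell_1$ and $\{\varepsilon_k\}\subset(0,1)$ decreases to $0$, then it contains a sequence $\{e_n\}$ such that, for all $k$ and all $\{t_n\}\in\ell_1$,

$$(1-\varepsilon_k)\sum_{n\ge k}|t_n|\le\Big\|\sum_{n\ge k}t_ne_n\Big\|\le\sum_{n\ge k}|t_n|.$$

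## 3 Main Results

We construct two norms, $p$ and $\|\cdot\|$. The unit sphere of $\|\cdot\|$ will have a flat face at infinity, and this face will be the unit ball of $p$. A $\|\cdot\|$-nonexpansive mapping that does not shrink the tails of a suitable sequence is then locally $p$-nonexpansive. The norm $p$ in turn forces it to preserve directions.

Put $b_k=4^{-k^3}$ for $k\ge1$, and let $\{f_k\}$ be dense in the unit sphere of $\ell_1$. For $x\in\ell_\infty$ and $r\ge0$ define

$$P(x,r)=r+\sum_{k\ge1}b_k\big(|f_k(x)|-b_kr\big)^+,\qquad p(x)=P(x,|x|).$$

Let $G=\{g\in\ell_1:|g(x)|\le p(x)\text{ for all }x\in\ell_\infty\}$, and let $\{g_k\}$ be dense in $G$. Fix $\varepsilon\in(0,1)$ and define

$$N(x,r)=r+\varepsilon\sum_{k\ge1}\frac{b_k}{k!}\sum_{j=1}^{k!}\Big(\frac j{k!}|g_k(x)|-r\Big)^+,\qquad \|x\|=N(x,|x|).$$

From now on $X=(c_0,\|\cdot\|)$.

Each function $\Phi\in\{P,N\}$ is sublinear in $(x,r)$, even in $x$ and strictly increasing in $r$. It is jointly continuous on bounded sets when $x$ carries the weak star topology. Hence $p$ and $\|\cdot\|$ are weak star lower semicontinuous norms, and

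$$|x|\le p(x)\le2|x|,\qquad |x|\le\|x\|\le(1+\varepsilon)|x|.$$

The bipolar theorem gives $p(x)=\sup_k|g_k(x)|$. By truncating vectors, one sees that the condition defining $G$ need only be checked on $c_0$. Since every tail of $\{f_k\}$ is dense in the sphere, we have

$$P(x,r)=r\iff x=0,\qquad\qquad N(x,r)=r\iff p(x)\le r. \tag{2}$$

In particular, $p(x)>|x|$ for $x\ne0$. For fixed $x$ and $r_0>0$, dominated convergence gives

$$P(tx,r)=r+o(t)\quad\text{as }t\downarrow0,\text{ uniformly for }r\ge r_0. \tag{3}$$

Finally, every bounded sequence $\{u_i\}$ satisfies

$$\operatorname{Lim}\Phi(u_i,|u_i|)=\Phi(\operatorname{Lim}u_i,\operatorname{Lim}|u_i|), \tag{4}$$

and the same holds for iterated limits.

LEMMA 5. The space $X$ is strictly convex.

PROOF. Let $\|x+y\|=\|x\|+\|y\|$, with $r=|x|>0$ and $s=|y|>0$. Strict monotonicity gives $|x+y|=r+s$, and each summand of $N$ must be additive on the pair $(x,r),(y,s)$. Taking $j=k!$ and using density, we obtain

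$$(|g(x+y)|-r-s)^+=(|g(x)|-r)^++(|g(y)|-s)^+\qquad(g\in G).$$

So $g(x+y)>r+s$ implies $g(x)\ge r$ and $g(y)\ge s$. It follows that $g(x)=r$ for every interior point $g$ of $G$ with $g(x+y)=r+s$. Such a point exists, because $p(x+y)>r+s$ and $0$ is interior to $G$. Perturbing it, we see that each $h\in\ell_1$ with $h(x+y)=0$ has $h(x)=0$. Hence $x$ and $y$ are linearly dependent. ∎

LEMMA 6. Every linear isometry $L$ of a two-dimensional subspace $E\subset X$ onto itself has a real eigenvector.

PROOF. Suppose not. The unit ball of $(E,|\cdot|)$ is a polygon, since the coordinates tend to zero uniformly on it. Fix adjacent vertices $u$ and $u+w$, and a functional on $E$ whose maximum on the polygon is $1$ and is attained only at $u$. Since $p>|\cdot|$ on $E\setminus\{0\}$, for small $\eta>0$ the multiple of this functional by $1+\eta$ extends to some $g\in G$. The cone

$$\Gamma=\{x\in E:|g(x)|\ge(1-\eta)|x|\}$$

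shrinks to $\mathbb Ru$ as $\eta\downarrow0$. Fix $\eta$ so that $u+w\notin\Gamma$ and $L\Gamma\cap\Gamma=\{0\}$. For infinitely many $k$ we have

$$g_k(u)>1+\eta/2,\qquad |g_k(w)|>|g(w)|/2,\qquad |g_k(x)|<|x|\quad(x\in E\setminus\Gamma).$$

We consider only these $k$. For each $j\le k!$ with $j/k!>(1+\eta/2)^{-1}$, there is a point $u_j$ of the open edge $(u,u+w)$ with $(j/k!)g_k(u_j)=1$. These points lie on distinct rays in $\Gamma$. There are at least $c_1k!$ of them, where $c_1>0$ does not depend on $k$.

Put $\nu_{lj}(x)=\max\{|x|,(j/l!)|g_l(x)|\}$. Then

$$\|\cdot\|=\Big(1-\varepsilon\sum_lb_l\Big)|\cdot|+\varepsilon\sum_l\frac{b_l}{l!}\sum_{j=1}^{l!}\nu_{lj}. \tag{5}$$

For a norm $\nu$ let

$$\kappa_\nu(x,h)=\lim_{t\downarrow0}\frac{\nu(x+th)+\nu(x-th)-2\nu(x)}t\in[0,2\nu(h)].$$

This quantity is additive over the series (5). Since $\kappa_{\nu_{kj}}(u_j,w)=(j/k!)|g_k(w)|$, there is $c_2>0$, independent of $k$, such that

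$$\kappa_{\|\cdot\|}(Lu_j,Lw)=\kappa_{\|\cdot\|}(u_j,w)\ge c_2b_k/k!.$$

The terms of (5) with $l>k$ contribute $O(\sum_{l>k}b_l)=o(b_k/k!)$ to the left side. The norms with $l=k$ agree with $|\cdot|$ near $Lu_j$, because $Lu_j\notin\Gamma$. So for large $k$, each $Lu_j$ lies on a ray through a vertex of the unit polygon of $|\cdot|$ or of some $\nu_{lj'}$ with $l<k$. Each of the latter polygons has at most four new vertices. The number of these rays is therefore $O(1+\sum_{l<k}l!)=o(k!)$, a contradiction. ∎

The next lemma contains the two rigidity properties of our norms.

LEMMA 7. Let $A,B:[0,1]\to\ell_\infty$ be Lipschitz, $v\in\ell_\infty$, $r>0$ and $\Phi\in\{P,N\}$. Suppose that

$$\Phi(A(t)-B(t'),r)\le\Phi((t-t')v,r)\quad\text{whenever }|t-t'|\,|v|\le r.$$

Put $\gamma=(A+B)/2$ and $d=\gamma(1)-\gamma(0)$.

(i) If $\Phi=N$ and $p(v)=Jr$ for a positive integer $J$, then $p(d)\le p(v)$.

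(ii) If $\Phi=P$, then $d=\lambda v$ for some $\lambda\in[-1,1]$.

PROOF. The vector $\gamma(t)-\gamma(t')$ is the average of $A(t)-B(t')$ and $-(A(t')-B(t))$. Convexity and evenness give

$$\Phi(\gamma(t)-\gamma(t'),r)\le\Phi((t-t')v,r)\qquad(|t-t'|\,|v|\le r). \tag{6}$$

(i) If $t-t'=1/J$, then (2) and (6) give $p(\gamma(t)-\gamma(t'))\le r$. Now add $J$ such inequalities.

(ii) Put $s_k=\sqrt{b_kb_{k-1}}$. Then $1/s_k$ is an integer, $b_k=o(s_k)$ and $s_k=o(b_{k-1})$. Uniformly for bounded $x$,

$$P(s_kx,r)=r+b_ks_k\big(|f_k(x)|+o(1)\big)\qquad(k\to\infty).$$

Indeed, the terms with index below $k$ vanish for large $k$, and those with index above $k$ sum to $o(b_ks_k)$. Hence (6) gives, uniformly in $t$,

$$|f_k(\gamma(t+s_k)-\gamma(t))|\le s_k\big(|f_k(v)|+o(1)\big).$$

Summation yields $|f_k(d)|\le|f_k(v)|+o(1)$. By density, $|f(d)|\le|f(v)|$ for all $f\in\ell_1$, which proves (ii). ∎

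In Lemmas 8–11, $C\subset X$ is nonempty, bounded, closed and convex, and $S:C\to X$ is nonexpansive. Let $K$ be the weak star closure of $C$ in $\ell_\infty$. Note that $K\cap c_0=C$.

A sequence $\{c_m\}\subset C$ is *regular for* $y\in K$ if $|c_m-D_my|\to0$. Here the $D_m$ are finitely supported multipliers with values in $[0,1]$, and for each $n$ we have $D_m(n)=1$ for all large $m$. We write $y\rightsquigarrow y'$ if $Sc_m\rightharpoondown y'$ for some sequence that is regular for $y$.

If $\{c_m\}$ is regular for $y$, then $c_m\rightharpoondown y$ and $y\rightsquigarrow\operatorname{Lim}Sc_m$. Also, $\{tz+(1-t)c_m\}$ is regular for $tz+(1-t)y$ whenever $z\in C$ and $t\in[0,1]$.

LEMMA 8. Every $y\in K$ has a regular sequence. Each such sequence $\{c_m\}$ satisfies

$$\limsup_m|v+\mu c_m|\le\max\{|v+\mu y|,\tau(v)\}\qquad(v\in\ell_\infty,\ \mu\in\mathbb R), \tag{7}$$

and both $\|y-c_m\|$ and $p(y-c_m)$ tend to $\tau(y)$. If $y\rightsquigarrow y'$, then

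$$\|y'-Sz\|\le\|y-z\|\quad(z\in C),\qquad\qquad\tau(y')\le\tau(y). \tag{8}$$

PROOF. Choose $z_i\in C$ with $z_i\rightharpoondown y$. Then $z_i-1_{[1,i]}y\to0$ weakly in $c_0$. Mazur's theorem, applied to the tails of this sequence, gives a regular sequence.

For (7), write $v+\mu D_my=D_m(v+\mu y)+(1-D_m)v$. Once $D_m=1$ on $[1,j]$, its supremum norm is at most $\max\{|v+\mu y|,\tau_j(v)\}$.

In particular, $|y-c_m|\to\tau(y)$, and (4) gives the two stated limits. By (4) and (7), $\limsup\|c_m-z\|\le\|y-z\|$, which proves the first inequality in (8). Taking $z=c_m$ in it proves the second. ∎

Let $r>0$. We call $\{a_i\}\subset C$ *$r$-tight with limits $a,a'$* if $a_i\rightharpoondown a$, $Sa_i\rightharpoondown a'$ and

$$\lim_j\limsup_i\tau_j(a_i)\le r\le\lim_j\liminf_i\tau_j(Sa_i).$$

In this case $\tau(a)\le r$, and every $z\in c_0$ satisfies

$$\limsup_i|a_i-z|\le\max\{|a-z|,r\},\qquad\liminf_i|Sa_i-z|\ge r. \tag{9}$$

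LEMMA 9. Let $\{a_i\}$ be $r$-tight with limits $a,a'$. Let $y,\tilde y\in K$ satisfy $p(a-y)\le r$ and $p(a-\tilde y)\le r$. Let $\{y_m\},\{\tilde y_m\}$ be regular for $y,\tilde y$, and put $w=\operatorname{Lim}Sy_m$ and $\tilde w=\operatorname{Lim}S\tilde y_m$.

(i) We have $p(a'-w)\le r$.

(ii) If $\limsup|\tilde y_m-y_m|\le|\tilde y-y|$, then $p(\tilde w-w)\le p(\tilde y-y)$.

(iii) If $\tau(a)<r$, then $U=\{z\in C:p(a-z)<r\}$ is nonempty and $S$ is trivial on $U$.

PROOF. (i) By (7) and (9), $\operatorname{Lim}_m\operatorname{Lim}_i|a_i-y_m|\le r$. Hence (2) and (4) give

$$\operatorname{Lim}_m\operatorname{Lim}_i\|a_i-y_m\|\le N(a-y,r)=r. \tag{10}$$

On the other hand, (4) and (9) give $\operatorname{Lim}_m\operatorname{Lim}_i\|Sa_i-Sy_m\|\ge N(a'-w,r)$. Now apply (2).

(ii) Put $v=\tilde y-y$. The case $v=0$ is immediate, so assume $v\ne0$. Let $\{c_n\}$ be regular for $a$, let $0<\rho<1$, and set

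$$y_m(t)=(1-t)y_m+t\tilde y_m,$$

$$\xi(t)=(1-\rho)y_m(t)+\rho a_i,\qquad \zeta(t)=(1-\rho)y_m(t)+\rho c_n.$$

Here $\operatorname{Lim}$ will mean $\operatorname{Lim}_m\operatorname{Lim}_n\operatorname{Lim}_i$. The paths $A(t)=\operatorname{Lim}S\xi(t)$ and $B(t)=\operatorname{Lim}S\zeta(t)$ are Lipschitz.

Let $|t-t'|\,|v|\le\rho r$. Applying (9), then (7), and then the hypothesis, we get

$$\operatorname{Lim}|\xi(t)-\zeta(t')|\le\rho r,\qquad \operatorname{Lim}(\xi(t)-\zeta(t'))=(1-\rho)(t-t')v.$$

By convexity, the bound $r$ in (10) also holds for $y_m(t)$. The vector $S\zeta(t')\in c_0$ does not depend on $i$, so (9) gives

$$\operatorname{Lim}|S\xi(t)-S\zeta(t')|\ge\operatorname{Lim}\big(|Sa_i-S\zeta(t')|-\|a_i-\xi(t)\|\big)\ge r-(1-\rho)r=\rho r.$$

Nonexpansiveness and (4) therefore yield

$$N(A(t)-B(t'),\rho r)\le N((1-\rho)(t-t')v,\rho r)\le N((t-t')v,\rho r). \tag{11}$$

Apply Lemma 7(i) with $\rho=p(v)/(Jr)$, and let $J\to\infty$. The points $A(0),B(0)$ are within $\rho\operatorname{diam}C$ of $w$, and $A(1),B(1)$ are within the same distance of $\tilde w$. This proves (ii).

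(iii) The set $U$ is nonempty because $p(a-c_n)\to\tau(a)$. By (ii), applied to constant sequences, $S$ is $p$-nonexpansive on $U$.

Take $y,\tilde y\in U$, again with constant sequences. For small $\rho$, all the points $\xi(t),\zeta(t)$ belong to $U$. Thus (11) also holds with $P$ in place of $N$. Applying Lemma 7(ii) and letting $\rho\downarrow0$, we find that $S\tilde y-Sy$ is a multiple of $\tilde y-y$.

For three noncollinear points, the three ratios so obtained coincide. The set $C$ is not compact, by (9), and $U$ contains a homothetic copy of it. So $U$ lies in no line, and all the ratios coincide. Thus $Sz=\lambda z+c$ on $U$, with $|\lambda|\le1$.

Finally, fix $y\in U$ and $\rho>0$ so small that $u_i=(1-\rho)y+\rho a_i\in U$ for all $i$. By (9) and (10),

$$r\le\operatorname{Lim}_i\big(\|Sa_i-Su_i\|+\|Su_i-Sy\|\big)\le(1-\rho+|\lambda|\rho)r.$$

Hence $|\lambda|=1$. ∎

The next two lemmas pass from local to global rigidity.

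LEMMA 10. If $q\rightsquigarrow q'$ and $\tau(q')\ge\tau(q)>0$, then $S$ is trivial on $C$.

PROOF. Put $r=\tau(q)$, so that $\tau(q')=r$ by (8). Let $\{c_m\}$ be regular for $q$ with $Sc_m\rightharpoondown q'$. This sequence is $r$-tight with limits $q,q'$. On $\operatorname{conv}(C\cup\{q\})$ define

$$\bar S(tz+(1-t)q)=\operatorname{Lim}_mS(tz+(1-t)c_m)\qquad(z\in C,\ 0\le t\le1).$$

This is well defined because $q\notin c_0$. We have $\bar Sq=q'$ and $y\rightsquigarrow\bar Sy$. By (4) and (7), $\bar S$ is nonexpansive. By (7) and Lemma 9(ii), it is also $p$-nonexpansive on the part of its domain where $p(q-y)\le r$.

Fix $z\in C$ and put $\sigma=r/p(q-z)\in(0,1)$. For $0\le s\le1/3$ and $0\le t\le\sigma s$, set

$$y_l(t,s)=tz+(s-t)c_l+(1-s)q,\qquad H(t,s)=\operatorname{Lim}_l\bar Sy_l(t,s).$$

The mapping $H$ is Lipschitz. The difference $y_l(t,s)-y_l(t',s')$ has weak star limit $(t-t')(z-q)$, and (7) gives

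$$\limsup_l|y_l(t,s)-y_l(t',s')|\le\max\{|t-t'|\,|z-q|,\ |s-s'|r\}. \tag{12}$$

Taking $(t',s')=(0,0)$, we obtain

$$\limsup_lp(y_l(t,s)-q)\le2sr<r,\qquad \limsup_l\|y_l(t,s)-q\|\le N(t(z-q),sr)=sr.$$

The second estimate gives $\tau(\bar Sy_l(t,s))\ge\tau(q')-sr-o(1)$, while (8) gives $\tau(\bar Sy_l(t,s))\le(1-s)r$. Thus $\tau(\bar Sy_l(t,s))\to(1-s)r$, and consequently

$$\liminf_l|\bar Sy_l(t,s)-\bar Sy_l(t',s')|\ge|s-s'|r.$$

The first estimate allows us to use the $p$-nonexpansiveness of $\bar S$. With (4) and (12), it yields

$$P\big(H(t,s)-H(t',s'),|s-s'|r\big)\le P\big((t-t')(z-q),|s-s'|r\big) \tag{13}$$

whenever $|t-t'|\,|z-q|\le|s-s'|r$.

For $t=t'=0$, (2) and (13) give $H(0,s)=H(0,0)=q'$. Put $\theta=\sigma/4$. For $1/4<s\le1/3$, apply Lemma 7(ii) to the paths $t\mapsto H(\theta t,1/4)$ and $t\mapsto H(\theta t,s)$. Letting $s\downarrow1/4$, we get

$$q_1':=H(\theta,1/4)=q'+\lambda\theta(z-q),\qquad|\lambda|\le1.$$

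Put $q_1=q+\theta(z-q)$. We can choose $l_n,m_n\to\infty$ such that the images under $S$ of

$$\theta z+(\tfrac14-\theta)c_{l_n}+\tfrac34c_{m_n}$$

converge coordinatewise to $q_1'$. This sequence is regular for $q_1$, with multipliers $((\frac14-\theta)D_{l_n}+\frac34D_{m_n})/(1-\theta)$. Hence

$$q_1\rightsquigarrow q_1',\qquad\tau(q_1')\ge(1-\theta)r=\tau(q_1)>0.$$

We may therefore repeat the argument with $q_1,q_1'$. The number $\theta$ does not change, since $\tau(q_1)/p(q_1-z)=\tau(q)/p(q-z)$. By induction we get $q_n\rightsquigarrow q_n'$ with

$$q_n=z+(1-\theta)^n(q-z),\qquad q_n'\in q'+\mathbb R(z-q).$$

By (8), $q_n'\to Sz$ in norm. So $Sz=q'+\mu(z-q)$ for some real $\mu$, and hence $q'-\mu q\in c_0$. Since $q\notin c_0$, this determines $\mu$ independently of $z$. Since $\tau(q')=\tau(q)$, it also gives $|\mu|=1$. ∎

LEMMA 11. Let $\{a_i\}$ be $r$-tight with limits $a,a'$. If $\tau(a)<r$ or $\tau(a')\ge r$, then $S$ is trivial on $C$.

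PROOF. Let $\{c_m\}$ be regular for $a$. We distinguish three cases.

(a) Suppose that $\tau(a)=r\le\tau(a')$. Fix $s\in(0,1)$. For large $l$, Lemma 8 shows that $y=(1-s)a+sc_l$ satisfies $p(a-y)\le r$. By Lemma 9(i),

$$p(a'-w_l)\le r,\qquad\text{where }w_l=\operatorname{Lim}_mS((1-s)c_m+sc_l).$$

Also $|w_l-Sc_l|\le(1-s)\operatorname{diam}C$. As $s$ is arbitrary, $\limsup_lp(a'-Sc_l)\le r$. But $|a'-Sc_l|\ge\tau(a')\ge r$, so (4) gives

$$P(a'-\operatorname{Lim}Sc_l,r)\le r.$$

By (2), $\operatorname{Lim}Sc_l=a'$. Thus $a\rightsquigarrow a'$, and Lemma 10 applies.

In the remaining cases $\tau(a)<r$. By Lemma 9(iii), after changing the sign of $S$ if necessary and adding a constant, we may assume that $S$ is the identity on $U$.

(b) Suppose that $0<\tau(a)<r$. Choose $y\in U$ and $\rho\in(0,1)$ with $(1-\rho)y+\rho C\subset U$. The sequence $\{(1-\rho)y+\rho c_m\}$ consists of fixed points and is regular for $q=(1-\rho)y+\rho a$. So $q\rightsquigarrow q$ and $\tau(q)>0$, and Lemma 10 applies again.

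(c) Suppose that $\tau(a)=0$, so that $a\in C$. By (4), (9) and the inequality $|Sa_i-Sa|\le\|a_i-a\|$, we have $|a_i-a|\to r$. Hence $\tau_j(a_i-a)\to r$ for every $j$.

Fix $z\in C$. By (3), there is $\theta\in(0,1)$ such that

$$\theta|z-a|\le(1-\theta)r,\qquad P(\theta(z-a),(1-\theta)r)<r. \tag{14}$$

For $0\le t<1$ put

$$y_t=(1-t)a+tz,\qquad U_t=\{y\in C:p(y-y_t)<(1-t)r\}.$$

Assume that $S$ is the identity on $U_t$, as it is for $t=0$. Let $t'=t+\theta(1-t)$ and $u_i=(1-t')a_i+t'z$. Then

$$u_i-y_t=(1-t)\big(\theta(z-a)+(1-\theta)(a_i-a)\big).$$

By (4), (9) and (14), $\limsup_ip(u_i-y_t)<(1-t)r$. So $u_i\in U_t$ for large $i$, and its weak star limit $y_{t'}$ also belongs to $U_t$.

Thus $Su_i=u_i$ eventually, and $\{u_i\}$ is $(1-t')r$-tight with both limits equal to $y_{t'}$. By Lemma 9(iii), $S$ is trivial on $U_{t'}$. The set $U_t\cap U_{t'}$ is nonempty and relatively open in $C$, so it contains two points. Therefore $S$ is the identity on $U_{t'}$.

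By induction, $Sy_t=y_t$ for $t=1-(1-\theta)^n$. Letting $n\to\infty$ gives $Sz=z$. ∎

THEOREM 12. Let $C$ be a nonempty closed convex subset of $X$ and $T:C\to C$ a nonexpansive mapping. Then $T$ is trivial or $T^2$ is condensing.

PROOF. Suppose that $T$ is not trivial, and that a bounded set $A\subset C$ satisfies $\chi(T^2A)\ge\chi(A)=r>0$. Intersect $C$ with a closed ball so large that it contains $A\cup TA$ and that the restriction $S$ of $T$ to the intersection is not trivial.

Choose $a_i\in A$ with $\tau_i(T^2a_i)>r-1/i$. Passing to a subsequence, we may assume that for $k=0,1,2$ we have $T^ka_i\rightharpoondown a^{(k)}$ and that

$$r_k=\lim_j\lim_i\tau_j(T^ka_i)$$

exists. Then $r_0\le r\le r_2$ and $\tau(a^{(k)})\le r_k$. One of the following holds.

- If $r_1>r$, then $\{a_i\}$ is $r_1$-tight and $\tau(a^{(0)})<r_1$.
- If $r_1\le r$ and $\tau(a^{(1)})<r$, then $\{Ta_i\}$ is $r$-tight with first limit $a^{(1)}$.
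- If $r_1=\tau(a^{(1)})=r$, then $\{a_i\}$ is $r$-tight with second limit $a^{(1)}$.

In each case Lemma 11 shows that $S$ is trivial, a contradiction. ∎

THEOREM 13. Let $C$ be a nonempty closed convex subset of $X$ and $T:C\to C$ a nonexpansive mapping with a bounded orbit. Then:

(i) $T^{2n}$ converges in norm, uniformly on bounded subsets of $C$, to a mapping $R$;

(ii) $F(T)\ne\emptyset$, and $T_n$ converges in norm, uniformly on bounded subsets of $C$, to $Q=(R+TR)/2$, which is a nonexpansive retraction of $C$ onto $F(T)$.

PROOF. Let $\{T^nx_0\}$ be bounded. For large $M$, the set

$$\{y\in C:\limsup_n\|y-T^nx_0\|\le M\}$$

contains a given bounded subset of $C$, and it is bounded, closed, convex and $T$-invariant. So we may assume that $C$ is bounded.

(i) If $T$ is trivial, then boundedness gives $T^2=I$. We may therefore assume that $T^2$ is condensing.

The numbers $\chi(T^nC)$ decrease to some $r\ge0$. Suppose that $r>0$. Choose $z_n\in T^nC$ with $\tau_n(T^2z_n)>r-1/n$, and let $A=\{z_n:n\ge1\}$. Then $\chi(A)\le r\le\chi(T^2A)$. Also $\chi(A)>0$, since $T^2A$ is not relatively compact. This is impossible, so $r=0$.

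Hence every sequence $z_n\in\overline{T^nC}$ has a convergent subsequence. It follows that $\Omega=\bigcap_n\overline{T^nC}$ is nonempty and compact, that $T\Omega=\Omega$, and that

$$\delta_n:=\sup_{x\in C}\operatorname{dist}(T^nx,\Omega)\to0.$$

By Lemma 1, $T$ is an isometry of $\Omega$. By strict convexity, $T^n$ is affine on each segment with endpoints in $\Omega$. Since $T^n\Omega=\Omega$, every such segment lies in $T^nC$ for all $n$. Thus $\Omega$ is convex and $T$ is affine on it.

The formula $L(x-y)=Tx-Ty$, for $x,y\in\Omega$, now defines a linear isometry of $\overline{\operatorname{span}}(\Omega-\Omega)$ with relatively compact orbits. A nonreal eigenvalue would give an invariant plane without a real eigenvector, contrary to Lemma 6. So all eigenvalues are $\pm1$, and $L^2=I$ by Lemma 2. Thus $T^2$ is a translation of the compact set $\Omega$ onto itself, and so it is the identity on $\Omega$. Consequently,

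$$\|T^{2m}x-T^{2n}x\|\le2\delta_{2n}\qquad(x\in C,\ m\ge n),$$

which proves (i).

(ii) By (i), $T^{2n+1}\to TR$ uniformly, and hence $T_n\to Q$ uniformly. The mapping $T$ interchanges $Rx$ and $TRx$, so by strict convexity it fixes their midpoint $Qx$. As a limit of the $T_n$, the mapping $Q$ is nonexpansive and fixes every point of $F(T)$. ∎

In particular, property (A) is automatic in $X$, and the viscosity term in (1) can be dropped.

COROLLARY 14. Let $C$ be a nonempty bounded closed convex subset of $X$ and $T:C\to C$ a nonexpansive mapping.

(a) We have $\sup_{x\in C}\|T_nx-TT_nx\|\to0$.

(b) If $x_0\in C$, $\beta_n\in[0,1]$ and $\sum(1-\beta_n)=\infty$, then the sequence

$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_nx_n$$

converges strongly to a fixed point of $T$.

PROOF. Put $\eta_n=\sup_{x\in C}\|T_nx-Qx\|$, which tends to $0$ by Theorem 13. Then $\|T_nx-TT_nx\|\le2\eta_n$, which gives (a).

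Since $F(T)$ is convex, $d_n=\operatorname{dist}(x_n,F(T))$ satisfies $d_{n+1}\le\beta_nd_n+(1-\beta_n)\eta_n$. So $d_n\to0$ by Lemma 3. The distance from $x_n$ to each fixed point is nonincreasing, and hence $\|x_m-x_n\|\le2d_n$ for $m\ge n$. This proves (b). ∎

We close with an example showing that $c_0$ cannot be replaced by $\ell_1$. In particular, Lin's space [11] has the fixed point property but fails the nonlinear ergodic theorem.

EXAMPLE 15. Let $Y$ be any Banach space containing an isomorphic copy of $\ell_1$. Take $\{e_n\}$ from Lemma 4 with $\varepsilon_k=2^{-k-3}$. Put $\rho_n=1+2^{-n}$ and $z_n=\rho_ne_n$. Then

$$\|z_n\|\ge\rho_{n+1},\qquad\|z_n-z_m\|\ge\rho_{n+1}+\rho_{m+1}\quad(n\ne m).$$

So at most one term is nonzero in the sum

$$Tx=\sum_{n\ge1}\big(\rho_{n+1}-\|x-z_n\|\big)^+e_{n+1}.$$

If $Tx$ and $Ty$ have nonzero terms with different indices $n$ and $m$, then

$$\|Tx-Ty\|\le\|z_n-z_m\|-\|x-z_n\|-\|y-z_m\|\le\|x-y\|.$$

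In all other cases $\|Tx-Ty\|\le\|x-y\|$ is immediate. Thus $T$ is a nonexpansive self-mapping of the closed ball of radius $2$, with $T0=0$ and $Tz_n=z_{n+1}$. The Cesàro means of $\{z_n\}$ have coefficient sum at least $1$, while each coefficient tends to $0$. Hence they do not converge even weakly.
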